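\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Phase Transitions in Hiding the Correlation\\ Between Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
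Two Gaussian databases $\s X,\s Y\in\R^{n\times d}$ are $\rho$-correlated up to an unknown permutation of their rows. We ask how many rows of $\s Y$ must be edited before no test can tell that it depends on $\s X$. When rows may be replaced and $d\to\infty$, we determine the answer including its leading constant. It is $n$ times the total variation error in the soft-covering lemma, with $\s X$ as the codebook. Slightly fewer replacements leave strong detection possible, and slightly more rule out even weak detection. For a wide range of parameters this threshold is asymptotic to $\sqrt{n/(2\pi)}\,\big(\frac{1+\rho^2}{1-\rho^2}\big)^{d/4}$. For fixed $d$ it is of order $\min\{n,\sqrt n(1-\rho^2)^{-d/4}\}$. When $\rho^2d\sim a\log n$ and $d=\omega(\log n)$, we also find the exact exponents for editors that only delete rows or only insert dummy rows. For $a<2$, deletion has the same exponent as replacement. Insertion has that exponent if and only if $a\le(\sqrt2-1)/2$, and for $a>6-4\sqrt2$ the dummy rows must outnumber the true ones.
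\end{abstract}

\section{Introduction}

Removing the names from a database does not remove its dependence on other databases that describe the same users. In the best-known example, anonymized Netflix ratings were linked to public IMDb profiles \cite{NS08}. Even when no single user can be identified, the dependence can reveal that a release concerns a particular group of people, or that it was derived from another party's data. A publisher who wishes to conceal this may rewrite some records, withhold some, or add dummy records. An auditor would like to know how much of this treatment the evidence can survive.

The standard model for such questions is the database alignment model \cite{CMK18,DCK19}, known in statistics as the broken sample \cite{BH05}. Each of two databases has $n$ rows with $d$ standard Gaussian features, and rows paired by a hidden permutation have correlation $\rho$. K and Nazer \cite{KN22} showed that the sum of all inner products between the two databases detects the correlation when $\rho^2d\to\infty$. Elimelech and Huleihel \cite{EH23} proved that weak detection is impossible when $\rho^2d\to0$, and analyzed a count test for fixed $d$. After further progress in \cite{PH23,EH24}, Jiao, Wu, and Xu \cite{JWX25} settled the problem. As $n\to\infty$, strong detection is possible if and only if $-\frac d2\log(1-\rho^2)\to\infty$.

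This condition does not involve $n$, and for $d\to\infty$ the sum test attains it. Yet the sum test is defeated by a single edit: replace one row of $\s Y$ by a large negative multiple of the sum of the rows of $\s X$. The results above do not say whether this fragility belongs to the test or to the evidence itself. Our goal is to answer the following question: \emph{how many rows must be edited in order to hide the correlation from every test?}

We show that the answer grows with $n$, and that it is given by a classical quantity. Given $\s X$, a randomly chosen row of $\s Y$ is distributed as a mixture of $n$ Gaussians. Let $\Delta/n$ be the expected total variation distance between this mixture and the standard Gaussian. This is the error in the soft-covering lemma \cite{Wyn75,HV93}. We give a test that withstands $(1-\eps)\Delta$ edits. Conversely, when $d\to\infty$, replacing $(1+o(1))\Delta$ rows turns $\s Y$ into a Gaussian database that is \emph{exactly} independent of $\s X$. For example, if $\rho^2d\to\infty$ slowly, then $n^{1/2+o(1)}$ replacements suffice. By contrast, replacing half of the rows by fresh independent ones does not even stop the sum test.

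Deletion and insertion behave quite differently from each other. Let $\rho^2d\sim a\log n$ with $d=\omega(\log n)$. Withholding a vanishing fraction of the rows hides the correlation for every $a<2$, that is, up to the threshold for almost exact recovery of the permutation (see \cite{DCK20} and \cite[Section~2.5]{JWX25}). Dummy rows must outnumber the true rows by a polynomial factor as soon as $a>6-4\sqrt2\approx0.343$. Table~\ref{tab} lists our bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\small
\begin{tabular}{|l|l||c|c|}
\hline
\textbf{Edit}&\textbf{Asymptotics}&\textbf{Strong detection}&\textbf{No weak detection}\\
\hline
Replacement&$d\to\infty$&$k\le(1-\eps)\Delta$&$k\ge(1+\eps)\Delta$\\
Replacement&$d$ constant&$k\le(1-\eps)\Delta$&$k\ge6\Delta$\\
Deletion&$a<2$&$k\le n^{\kappa(a)-\eps}$&$k\ge n^{\kappa(a)+\eps}$\\
Deletion&$a>2$&$n-k\ge n^{\sqrt{2a}-a/2+\eps}$&$n-k\le n^{\sqrt{2a}-a/2-\eps}$\\
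Insertion&$a>0$&$k\le n^{\kappa_{\s{ins}}(a)-\eps}$&$k\ge n^{\kappa_{\s{ins}}(a)+\eps}$\\
\hline
\end{tabular}
\caption{Thresholds for the number $k$ of edited rows. The quantities $\Delta$, $\kappa$, and $\kappa_{\s{ins}}$ are defined in \eqref{eq:Delta}, \eqref{eq:kappa}, and \eqref{eq:kins}. The last three lines refer to the regime \eqref{eq:H}.}
\label{tab}
\end{table}

We briefly discuss other related work. Robust testing goes back to Huber \cite{Hub65}. For memoryless sources, Barni and Tondi \cite{BT16} identified the largest tolerable attack with an optimal transport cost between one-letter distributions. In our problem the rows of $\s Y$ are not i.i.d.\ given $\s X$, since each row of $\s X$ is used exactly once. Our main technical step is to show that this does not affect the leading constant when $d\to\infty$. Han and Niles-Weed \cite{HN24} compare such permutation mixtures with their i.i.d.\ counterparts in $\chi^2$-divergence. Yagli and Cuff \cite{YC19} found the exponent of the soft-covering error for a fixed finite-alphabet channel. Adversaries have been considered for the \emph{recovery} problem, with deleted columns in \cite{BE23} and corrupted graph vertices in \cite{AH24}. Detection with an unknown linear dependence is studied in \cite{GWX26}. We are not aware of earlier work on the number of edits needed to hide the correlation.

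\paragraph{Notation.}
Let $\gamma$ be the standard Gaussian measure on $\R^d$, and let $\Phi$ be the standard normal distribution function. Densities and integrals on $\R^d$ are taken with respect to $\gamma$, and $\|\cdot\|$ is the $L^2$ norm. Throughout, $W\sim\gamma$ is independent of all other variables. For $x\in\R^d$ we write $|x|$ for the Euclidean norm and $\bar x=x/|x|$. For real $t$, $t_+$ and $t_-$ are its positive and negative parts. Logarithms are natural, and $\eps>0$ is an arbitrary fixed constant.

\section{Problem Formulation and Main Results}

\paragraph{Probabilistic Model.}
Without loss of generality $\rho$ is positive, and we assume $\rho\in(0,1)$. Put $s\triangleq\sqrt{1-\rho^2}$. A \emph{correlated pair} is a pair $(X,Y)$ with $Y=\rho X+sZ$, where $X,Z\sim\gamma$ are independent. The tester observes a reference database $\s X=(X_1,\dots,X_n)$ and a released database $\tilde{\s Y}=(\tilde Y_1,\dots,\tilde Y_N)$.

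Under $\calH_0$, all $n+N$ rows are independent with law $\gamma$. Under $\calH_1$, there is a database $\s Y$ and a permutation $\sigma$ such that $(X_i,Y_{\sigma_i})$, $i\le n$, are independent correlated pairs. An \emph{editor}, which is any randomized function of $(\s X,\s Y,\sigma)$, then produces $\tilde{\s Y}$. We consider three kinds of editors, each free to reorder the rows.
\begin{itemize}
\item \emph{Replacement:} at most $k$ rows of $\s Y$ are replaced by arbitrary vectors, and $N=n$.
\item \emph{Deletion:} $k<n$ rows of $\s Y$ are removed, and $N=n-k$.
\item \emph{Insertion:} $k$ arbitrary vectors are added to $\s Y$, and $N=n+k$.
\end{itemize}
For $k=0$ this is the model of \cite{KN22,EH23}.

\paragraph{Learning Problem.}
Fix one kind of editor. The risk of a test $\phi$ is
\[
\s R(\phi)\triangleq\P_{\calH_0}[\phi(\s X,\tilde{\s Y})=1]+\sup_{\text{editors}}\max_\sigma\P_{\calH_1}[\phi(\s X,\tilde{\s Y})=0],
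\]
and $\s R^\star\triangleq\inf_\phi\s R(\phi)$. The parameters $\rho,d,k$ are known and may depend on $n$.

\begin{definition}
Strong detection is possible if $\s R^\star\to0$. Weak detection is impossible if $\s R^\star\to1$.
\end{definition}

All asymptotic statements assume that
\begin{equation}\label{eq:standing}
n\to\infty\qquad\text{and}\qquad\s I\triangleq-\frac d2\log(1-\rho^2)\to\infty .
\end{equation}
By \cite{JWX25}, this is exactly the range in which strong detection is possible without edits. For deletion and insertion we work in the regime
\begin{equation}\label{eq:H}
d=\omega(\log n),\qquad\rho^2d=(a+o(1))\log n,\qquad a\in(0,\infty)\text{ fixed}.
\end{equation}

\paragraph{Main Results.}
The density of a correlated pair is the symmetric function
\begin{equation}\label{eq:L}
L(x,y)\triangleq s^{-d}\exp\left(\frac{2\rho\,x^Ty-\rho^2|x|^2-\rho^2|y|^2}{2s^2}\right).
\end{equation}
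Let $S_m(y)\triangleq\sum_{i\le m}L(X_i,y)$. We define the soft-covering error $\tau_m$ and the quantity $\Delta$ by
\begin{equation}\label{eq:Delta}
\tau_m\triangleq\frac12\,\E\left|\frac{S_m(W)}m-1\right|,\qquad\Delta\triangleq n\tau_n .
\end{equation}
To describe the size of $\Delta$, put $\lambda\triangleq\rho^2/s^2$ and
\[
K_\alpha\triangleq n^{1/\alpha}(1+\alpha\lambda)^{\frac{(\alpha-1)d}{2\alpha}},\qquad K\triangleq\min_{1\le\alpha\le2}K_\alpha .
\]
This is the Gaussian counterpart of the formula in \cite[Theorem~1]{YC19}. We need it uniformly in $\rho$ and $d$, so we give a direct proof. Under \eqref{eq:H} we have $K=n^{\kappa(a)+o(1)}$, where
\begin{equation}\label{eq:kappa}
\kappa(a)\triangleq\min_{1\le\alpha\le2}\left\{\frac1\alpha+\frac{(\alpha-1)a}2\right\}=
\begin{cases}
(1+a)/2,&a\le1/2,\\
\sqrt{2a}-a/2,&1/2\le a\le2,\\
1,&a\ge2.
\end{cases}
\end{equation}

\begin{prop}\label{prop:size}
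We have $\Delta/\sqrt n\to\infty$, and $\frac1{13}e^{-2\rho\sqrt d}K\le\Delta\le2K$ for all large $n$. Moreover:
\begin{enumerate}
\item $\Delta=Kn^{o(1)}$. In particular, $\Delta=n^{\kappa(a)+o(1)}$ under \eqref{eq:H}.
\item If $d$ is constant, then $\Delta=\Theta\big(\min\{n,\sqrt n(1-\rho^2)^{-d/4}\}\big)$.
\item If $\frac d2\log\frac{1+\rho^2}{1-\rho^2}+\frac{\rho^2d}{1+\rho^2}\le(1-\eps)\log n$, then
\[
\Delta=(1+o(1))\sqrt{\frac n{2\pi}}\left(\frac{1+\rho^2}{1-\rho^2}\right)^{d/4}.
\]
\end{enumerate}
\end{prop}

We first state the upper bounds on the risk. Let $\calA\triangleq\{y:S_n(y)>n\}$, and define
\[
\Lambda(\s X,\tilde{\s Y})\triangleq\sum_{j=1}^N\big(\Ind\{\tilde Y_j\in\calA\}-\gamma(\calA)\big),\qquad
\phi_{\s{cover}}\triangleq\Ind\left\{\Lambda>\frac{\Delta-k}2\right\}.
\]
This is a Scheff\'e test \cite{DL01}, applied conditionally on $\s X$.

\begin{theorem}\label{th:cover}
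For each of the three kinds of editors, all $(\rho,d,n)$, and all $k<\Delta$,
\[
\s R(\phi_{\s{cover}})\le3\exp\left(-\frac{(\Delta-k)^2}{8n}\right).
\]
In particular, strong detection is possible if $k\le(1-\eps)\Delta$.
\end{theorem}

An editor that only inserts cannot remove a row that is unusually close to its partner. To exploit this, we use the count statistic of \cite{EH23,Tam22} at a different level:
\[
C_\zeta\triangleq\sum_{i=1}^n\sum_{j=1}^N\Ind\left\{\frac{X_i^T\tilde Y_j}{|X_i||\tilde Y_j|}\ge\zeta\sqrt{\frac{\log n}d}\right\}.
\]
Let $\nu(a)\triangleq\min\{(\frac32+\sqrt2)a,\ \sqrt{2a}+\frac a2\}$.

\begin{theorem}\label{th:count}
Assume \eqref{eq:H}. Thresholding $C_\zeta$, for a suitable constant $\zeta$, achieves strong detection in each of the following cases:
\begin{enumerate}
\item insertion, with $k\le n^{\nu(a)-\eps}$;
\item deletion, with $a>2$ and $n-k\ge n^{\sqrt{2a}-a/2+\eps}$.
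\end{enumerate}
\end{theorem}

Together, the two tests withstand $n^{\kappa_{\s{ins}}(a)-\eps}$ insertions, where
\begin{equation}\label{eq:kins}
\kappa_{\s{ins}}(a)\triangleq\max\{\kappa(a),\nu(a)\}=
\begin{cases}
(1+a)/2,&a\le\frac{\sqrt2-1}2,\\
(\frac32+\sqrt2)a,&\frac{\sqrt2-1}2\le a\le6-4\sqrt2,\\
\sqrt{2a}+a/2,&a\ge6-4\sqrt2.
\end{cases}
\end{equation}
Our main results are the matching lower bounds.

\begin{theorem}[Hiding by replacement]\label{th:rep}
Under replacement, weak detection is impossible in each of the following cases:
\begin{enumerate}
\item $d$ is arbitrary and $k\ge6\Delta$;
\item $d\to\infty$, at any rate, and $k\ge(1+\eps)\Delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Hiding by deletion or insertion]\label{th:delins}
Assume \eqref{eq:H}. Weak detection is impossible in each of the following cases:
\begin{enumerate}
\item deletion, with $a<2$ and $k\ge n^{\kappa(a)+\eps}$;
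\item deletion, with $a>2$ and $n-k\le n^{\sqrt{2a}-a/2-\eps}$;
\item insertion, with $k\ge n^{\kappa_{\s{ins}}(a)+\eps}$.
\end{enumerate}
\end{theorem}

\begin{rmk}[Recovery vs.\ hiding]
The exponent $\sqrt{2a}-a/2$ governs deletion on both sides of $a=2$. For $1/2\le a<2$ it gives the number of rows that must be withheld. For $2<a<8$ it gives the number that can safely be released. For $a>8$, no choice of even one row is safe. Exact recovery of $\sigma$ from the unedited databases is possible for $a>4$ \cite{DCK19}. Thus, for $4<a<8$, every user can be identified from the full database, while a well-chosen subset of polynomial size appears independent of $\s X$.
\end{rmk}

\section{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
Put $g\triangleq\Delta-k$, and note that $N\le2n$. Under $\calH_0$, Hoeffding's inequality, applied given $\s X$, bounds the Type-I error by $e^{-g^2/(4n)}$.

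An edit of any kind changes $\Lambda$ by at most one. A Type-II error therefore requires $\Lambda(\s X,\s Y)\le\Delta-g/2$. Given $\s X$, the rows of $\s Y$ are independent, and
\[
\E[\Lambda(\s X,\s Y)\mid\s X]=\int_\calA(S_n-n)\,\mathrm d\gamma=\frac12\int|S_n-n|\,\mathrm d\gamma .
\]
The right-hand side has mean $\Delta$, and changes by at most one when one $X_i$ is changed. By McDiarmid's inequality (as in \cite[Lemma~1]{YC19}), it is at most $\Delta-g/4$ with probability at most $e^{-g^2/(8n)}$. By Hoeffding's inequality, the same bound holds for the event that $\Lambda(\s X,\s Y)$ falls $g/4$ below its conditional mean. The last assertion follows from Proposition~\ref{prop:size}.
\end{proof}

We next estimate $\Delta$. The information density of a correlated pair is
\begin{equation}\label{eq:info}
\imath\triangleq\log L(X,Y)=\s I+\frac{\rho^2}2\big(|X|^2-|Z|^2\big)+\rho s\,X^TZ .
\end{equation}
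The quadratic form has eigenvalues $\pm\rho/2$, each with multiplicity $d$. Hence $\imath$ has mean $\s I$ and variance $\rho^2d\le2\s I$, and $(\imath-\s I)/(\rho\sqrt d)$ is asymptotically standard normal as $d\to\infty$.

For $y\in\R^d$, let $\E_X$ denote expectation over $X\sim\gamma$, with $L=L(X,y)$. Define $b(y)\in(0,n]$ as the solution of
\begin{equation}\label{eq:b}
n\,\E_X[L\min\{L,b\}]=b^2 .
\end{equation}
It exists and is unique, because $n\E_X[L\min\{L/b,1\}]$ decreases continuously from $n$ to $0$ as $b$ grows. By \eqref{eq:b},
\begin{equation}\label{eq:bsplit}
n\,\E_X[L^2;L\le b]\le b^2,\qquad n\,\E_X[L;L>b]\le b .
\end{equation}

\begin{lemma}\label{lem:tau}
For all $1\le m\le n$ and $u>0$,
\begin{gather}
\tau_m\le2\sqrt{2n/m}\;\tau_n,\label{eq:growth}\\
\P(\imath>\log m+u)-e^{-u}\le\tau_m\le\P(\imath>\log m-u)+e^{-u/2},\label{eq:spectrum}\\
\Delta/2\le\E b(W)\le12\Delta+2\sqrt n.\label{eq:bDelta}
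\end{gather}
\end{lemma}

\begin{proof}
Fix $y$, write $L_i=L(X_i,y)$, and let $L_i'$ be independent copies. Put $D_m\triangleq\E\big(\sum_{i\le m}(L_i-L_i')^2\big)^{1/2}$. Khintchine's inequality states that $\E|\sum_i\xi_ic_i|\ge(\frac12\sum_ic_i^2)^{1/2}$ for independent uniform signs $\xi_i$ \cite{Sza76}. Together with symmetrization, it gives
\begin{equation}\label{eq:sym}
\frac{D_m}{2\sqrt2}\le\E|S_m(y)-m|\le D_m .
\end{equation}
An average of $n$ terms is the mean of the averages over all $m$-subsets. Concavity of the square root thus gives $D_m/\sqrt m\le D_n/\sqrt n$, and \eqref{eq:growth} follows.

Splitting each $L_i$ at a level $c$ gives
\[
\E|S_m(y)-m|\le\big(m\E_X[L^2;L\le c]\big)^{1/2}+2m\E_X[L;L>c].
\]
Taking $c=me^{-u}$ proves the upper bound in \eqref{eq:spectrum}. Taking $m=n$ and $c=b(y)$ proves the first inequality in \eqref{eq:bDelta}, by \eqref{eq:bsplit}. The set $\{y:S_m(y)>me^u\}$ has $\gamma$-measure at most $e^{-u}$, and its expected mass under the density $S_m/m$ is at least $\P(\imath>\log m+u)$. This proves the lower bound in \eqref{eq:spectrum}.

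Finally, let $v\triangleq\E(\sum_{i\le n}L_i^2)^{1/2}$. By exchangeability and Jensen's inequality,
\[
v=n\,\E\frac{L_1^2}{(\sum_iL_i^2)^{1/2}}\ge n\,\E\frac{L_1^2}{L_1+v}\ge\frac n2\,\E_X[L\min\{L/v,1\}].
\]
If $v\le b$, the right-hand side is at least $b/2$. So $v\ge b/2$ in all cases. Also $D_n\ge\E(\sum_i(L_i-1)^2)^{1/2}\ge v-\sqrt n$. By \eqref{eq:sym}, $4\sqrt2\,\Delta\ge\E b(W)/2-\sqrt n$, which completes the proof.
\end{proof}

Gaussian integration in \eqref{eq:L} gives, for $\alpha\ge1$,
\begin{equation}\label{eq:M}
M_\alpha(y)\triangleq\E_XL^\alpha=\frac{(1+\lambda)^{\alpha d/2}}{(1+\alpha\lambda)^{d/2}}\exp\left(\frac{\alpha(\alpha-1)\lambda|y|^2}{2(1+\alpha\lambda)}\right).
\end{equation}
Put $b_\alpha\triangleq(nM_\alpha)^{1/\alpha}$. A second integration gives $\E b_\alpha(W)=K_\alpha$.

\begin{lemma}\label{lem:tilt}
We have $b\le b_\alpha$ for all $\alpha\in[1,2]$, and $e^{-2\rho\sqrt d}K\le\E b(W)\le K$.
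\end{lemma}

\begin{proof}
Since $L\min\{L,b\}\le L^\alpha b^{2-\alpha}$, equation \eqref{eq:b} gives $b\le b_\alpha$, and hence the upper bound.

For the lower bound, let $\tilde\P$ be the law of $(X,Y)$ with density $\frac{b_\alpha(y)}{K_\alpha}\cdot\frac{L(x,y)^\alpha}{M_\alpha(y)}$. Completing squares shows that, for independent $G,G'\sim\gamma$, we may write
\[
Y=\sqrt{\frac{1+\alpha\lambda}{1+\lambda}}\,G,\qquad X=\frac{\alpha\sqrt\lambda\,G+G'}{\sqrt{1+\alpha\lambda}},
\]
and that
\[
J\triangleq\log\frac{L(X,Y)^\alpha}{M_\alpha(Y)}=\frac d2\log(1+\alpha\lambda)+\frac{|X|^2-|G'|^2}2 .
\]
With $w\triangleq\alpha\lambda/(1+\alpha\lambda)\le\min\{1,2\rho^2\}$, we obtain
\begin{equation}\label{eq:J}
\begin{aligned}
\tilde\E J&=\tfrac d2\big[\log(1+\alpha\lambda)+(\alpha-1)w\big],\\
\widetilde{\s{Var}}\,J&=\tfrac d4\big[(2\alpha^2+2)w^2+4\alpha w(1-w)\big]\le5\rho^2d .
\end{aligned}
\end{equation}
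Let $\ell\triangleq L/b_\alpha(y)$, so that $\log\ell=(J-\log n)/\alpha$. Differentiating $K_\alpha$ shows that $\frac{\mathrm d}{\mathrm d\alpha}\log K_\alpha=\alpha^{-1}\tilde\E\log\ell$.

By \eqref{eq:b} and $b\le b_\alpha$, we have $b\ge n\E_X[L\min\{\ell,1\}]=b_\alpha\cdot n\E_X[\ell\min\{\ell,1\}]$. The conditional density of $X$ under $\tilde\P$ is $n\ell^\alpha$. Therefore, by Jensen's inequality,
\[
\frac{\E b(W)}{K_\alpha}\ge\tilde\E\min\{\ell^{2-\alpha},\ell^{1-\alpha}\}
\ge\exp\Big(-(2-\alpha)\tilde\E(\log\ell)_--(\alpha-1)\tilde\E(\log\ell)_+\Big).
\]
Now let $\alpha$ minimize $K_\alpha$ over $[1,2]$. If $\alpha<2$, then $\tilde\E\log\ell\ge0$, so $\tilde\E(\log\ell)_-$ is at most half the standard deviation of $\log\ell$. If $\alpha>1$, then $\tilde\E\log\ell\le0$, and the same bound holds for $\tilde\E(\log\ell)_+$. By \eqref{eq:J}, the exponent is at least $-\frac{\sqrt5}2\rho\sqrt d$.
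\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
By passing to subsequences, it suffices to treat two cases. If $\s I\ge2\log n$, then \eqref{eq:spectrum} and Chebyshev's inequality give $\tau_n\to1$. Since $\Delta/2\le K\le K_1=n$, both $\Delta$ and $K$ are of order $n$.

If $\s I\le2\log n$, then $\rho\sqrt d\le\sqrt{2\s I}=o(\log n)$, and for $\alpha\in[1,2]$,
\[
\log\frac{K_\alpha}{\sqrt n}\ge\Big(\frac1\alpha-\frac12\Big)\log n+\Big(1-\frac1\alpha\Big)\s I\ge\frac{\s I}4 .
\]
Lemma~\ref{lem:tilt} then gives $\E b(W)/\sqrt n\ge e^{\s I/4-2\sqrt{2\s I}}\to\infty$.

In both cases, \eqref{eq:bDelta} shows that $\Delta/\sqrt n\to\infty$ and that, for large $n$,
\begin{equation}\label{eq:13}
\E b(W)\le13\Delta .
\end{equation}
The two-sided bound and item 1 follow. Item 2 follows because $s^{-2}\le1+\alpha\lambda\le2s^{-2}$.

For item 3, use $\tilde\P$ with $\alpha=2$. Then $2\Delta/K_2=\tilde\E F(Y)$, where $F(y)\triangleq\E|S_n(y)-n|/b_2(y)\le1$. By \eqref{eq:M}, $\log M_2(Y)=-\frac d2\log(1-\rho^4)+\rho^2|G|^2$, which tends to infinity in probability under \eqref{eq:standing}. So the variance $1-1/M_2(y)$ of $S_n(y)/b_2(y)$, evaluated at $y=Y$, tends to one. The hypothesis says that $\tilde\E J\le(1-\eps)\log n$. Thus, for each fixed $\eta>0$, the Lindeberg sum
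\[
n\E_X[\ell^2;\ell>\eta]=\tilde\P(J>\log n+2\log\eta\mid Y=y)
\]
tends to zero in $\tilde\P$-probability, by \eqref{eq:J} and Chebyshev's inequality. Lindeberg's theorem and the bounded second moment give $F(Y)\to\sqrt{2/\pi}$ in probability. Item 3 follows by bounded convergence.
\end{proof}

Under \eqref{eq:H}, call $y$ \emph{typical} if $\big||y|^2/d-1\big|\le(\log n/d)^{1/4}$. By the $\chi^2$ tail bound, the atypical vectors have $\gamma$-measure $n^{-\omega(1)}$.

\begin{proof}[Proof of Theorem~\ref{th:count}]
We may take $\sigma$ to be the identity. Let $\calQ$ and $\calP$ be the probabilities of $\{\bar X^T\bar Y\ge\zeta\sqrt{\log n/d}\}$ for an independent and a correlated pair, respectively. For a correlated pair, $\bar X^TY=\rho|X|+s\bar X^TZ$, and $\bar X^TZ$ is standard normal. Restricting to typical $X$ and $Y$ gives
\[
\calQ=n^{-\zeta^2/2+o(1)},\qquad
n^{-(\zeta-\sqrt a)^2/2+o(1)}=\begin{cases}\calP,&\zeta>\sqrt a,\\1-\calP,&\zeta<\sqrt a.\end{cases}
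\]

\emph{Insertion.} We tune the level as in sparse mixture detection \cite{DJ04}. Put $\zeta^*\triangleq\min\{(2+\sqrt2)\sqrt a,\sqrt a+\sqrt2\}$, so that $\zeta^*\sqrt a-a/2=\nu(a)$. For $\zeta$ slightly below $\zeta^*$,
\begin{equation}\label{eq:PQ}
n\calP\to\infty,\qquad\calQ=o(\calP^2),\qquad(k+1)\calQ=o(\calP).
\end{equation}
In particular, $nN\calQ=o(n^2\calP^2)$. We reject $\calH_0$ when $C_\zeta>nN\calQ+n\calP/2$. Under $\calH_0$, rotation invariance makes the indicators pairwise independent. So $C_\zeta$ has mean $nN\calQ$ and variance at most $nN\calQ$, and the Type-I error vanishes.

Under $\calH_1$, $C_\zeta$ is at least its value on the unedited database. There, the diagonal terms sum to a binomial variable with parameters $n$ and $\calP$. Each off-diagonal indicator has mean $\calQ$. Two of them are independent unless they involve the same two users, as one sees by integrating first over a user that appears in only one of them. So the off-diagonal sum has variance at most $2n^2\calQ$. The total has mean $nN\calQ+n\calP-n(k+1)\calQ$ and standard deviation $o(n\calP)$. By \eqref{eq:PQ}, the Type-II error vanishes.

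\emph{Deletion.} Note that $1-(\sqrt a-\sqrt2)^2/2=\sqrt{2a}-a/2$. For $\zeta$ slightly above $\sqrt2$, we thus have $n\calQ\to0$ and $n(1-\calP)=o(N)$. We reject when $C_\zeta\ge N/2$. Under $\calH_0$, $\E C_\zeta=o(N)$. Under $\calH_1$, the expected number of true pairs below the level is $o(N)$, and every other released row contributes at least one to $C_\zeta$. Markov's inequality bounds both errors.
\end{proof}

\section{Lower Bounds}

For any fixed editor and permutation, $\s R^\star\ge1-d_{\s{TV}}(\P_{\calH_0},\P_{\calH_1})$. It therefore suffices to construct editors for which this distance vanishes. An editor may violate its budget on an event of vanishing probability, since on that event it can release any permitted database instead.

All our editors begin by putting the rows of $\s Y$ in a uniformly random order. After relabeling, $(X_{\pi(j)},Y_j)$ are independent correlated pairs, where $\pi$ is uniform and independent of $\s X$. The rows are then processed one at a time. When $t$ rows have been processed, we write
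\[
m=n-t,\qquad R=\{\pi(t+1),\dots,\pi(n)\},\qquad S_R(y)=\sum_{i\in R}L(X_i,y).
\]
Note that $S_R$ has the same law as $S_m$. Let $\calG_t$ be the $\sigma$-field generated by $\s X$ and $Y_1,\dots,Y_t$, and let $\calF_t$ be generated by $\calG_t$ and $\pi(1),\dots,\pi(t)$. Given $\calF_t$, the density of $Y_{t+1}$ is $S_R/m$. Given $\calG_t$, it is
\begin{equation}\label{eq:ft}
f_t=\frac{S_n}n+\frac1m\sum_{i=1}^nu_iL(X_i,\cdot),\qquad u_i\triangleq\P(i\in R\mid\calG_t)-\frac mn .
\end{equation}
Put $\bar\tau_m\triangleq\frac12\E|f_t(W)-1|$. By Jensen's inequality, $\bar\tau_m\le\tau_m$.

We will see that an editor based on $\calF_t$ replaces $\sum_m\tau_m$ rows on average, while one based on $\calG_t$ replaces $\sum_m\bar\tau_m$. The first sum loses a constant factor, because the last rows are drawn from a small codebook. The next proposition, which is the main step of the paper, shows that forgetting the identities of the processed users removes this loss.

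\begin{prop}\label{prop:main}
If $d\to\infty$, then $\sum_{m=1}^n\bar\tau_m\le(1+o(1))\Delta$.
\end{prop}

The proof uses three lemmas. For a correlated pair $(X,Y)$, let $Th(y)\triangleq\E[h(X)\mid Y=y]$. This operator is a contraction on $L^2(\gamma)$, and $\|Th\|\le\rho\|h\|$ when $h$ has mean zero. Define
\[
\psi(x,y)\triangleq\frac n{n+L(x,y)},\qquad q(x)\triangleq\int\frac{L(x,y)^2}{n+L(x,y)}\,\mathrm d\gamma(y),\qquad r\triangleq q+Tq .
\]
Since $L$ is symmetric, $\E[1-\psi(X,Y)\mid X]=q(X)$ and $\E[1-\psi(X,Y)\mid Y]=q(Y)$. Informally, $q(x)$ is the chance that a user with features $x$ can be identified.

The first lemma bounds linear statistics of the posterior. We attach to each user an independent uniform sign $\xi_i$, and extend $T$ and $\|\cdot\|$ to functions of $(x,\xi)$ by averaging over the sign as well. The proof is in the spirit of Stein's method of exchangeable pairs.

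\begin{lemma}\label{lem:switch}
Let $h(x,\xi)$ be bounded with mean zero. For every $0\le t<n$,
\[
\E\Big(\sum_{i=1}^nu_ih(X_i,\xi_i)\Big)^2\le4\|h\|^2+8n\|Th\|^2+14n\,\E[h(X,\xi)^2r(X)].
\]
\end{lemma}

\begin{proof}
Include the signs in $\calG_t$, which does not change the $u_i$. Write $h_i=h(X_i,\xi_i)$, $L_{ij}=L(X_i,Y_j)$, and $\psi_{ij}=\psi(X_i,Y_j)$. Define
\[
U\triangleq\sum_{j\le t}\sum_{i\in R}\big(1-\psi_{\pi(j)j}\,\psi_{ij}L_{ij}\big)\big(h_i-h_{\pi(j)}\big).
\]
The posterior of $(\pi(1),\dots,\pi(t))$ is proportional to $\prod_{j\le t}L_{\pi(j)j}$. Switching the partner of $Y_j$ therefore gives, for $i\ne i'$,
\[
\P(\pi(j)=i',\,i\in R\mid\calG_t)\,L_{ij}=\P(\pi(j)=i,\,i'\in R\mid\calG_t)\,L_{i'j}.
\]
Since $\psi_{i'j}\psi_{ij}(h_i-h_{i'})$ is antisymmetric in $(i,i')$, the part of $U$ that contains $\psi$ has conditional mean zero. The remaining part equals $n\sum_{i\in R}h_i-m\sum_{i\le n}h_i$. Hence $\E[U\mid\calG_t]=n\sum_iu_ih_i$, and it suffices to bound $\E U^2/n^2$.

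Given $\pi$, $U$ is a two-sample U-statistic in $t$ correlated pairs and $m$ independent rows. Its kernel is
\[
v=(1-w)(h'-h),\qquad w=\psi(X,Y)\,\psi(X',Y)\,L(X',Y),
\]
where $(X,Y)$ is a correlated pair, $X'\sim\gamma$ is independent, $h=h(X,\xi)$, and $h'=h(X',\xi')$. The function $L(x,y)w$ is symmetric in $x$ and $x'$, so $\E v=0$. Let $v_1\triangleq\E[v\mid X,\xi,Y]$ and $v_2\triangleq\E[v\mid X',\xi']$. The Hoeffding decomposition gives
\begin{equation}\label{eq:hoeff}
\E U^2/n^2\le n\,\E v_1^2+n\,\E v_2^2+\E v^2 .
\end{equation}

Put $E\triangleq\E[h^2r(X)]$ and $g(y)\triangleq\E[\psi(X,Y)h\mid Y=y]$. We have $\|g-Th\|^2\le\E[(1-\psi)h^2]\le E$, so $\|g\|^2\le2\|Th\|^2+2E$. Integrating over $(X',\xi')$ gives
\[
v_1=-h\big(1-\psi(X,Y)(1-q(Y))\big)-\psi(X,Y)g(Y).
\]
The factor in large parentheses lies in $[0,1]$ and is at most $1-\psi(X,Y)+q(Y)$, whose conditional mean given $X$ is $r(X)$. Hence $\E v_1^2\le2E+2\|g\|^2$. Similarly,
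\[
v_2=h'\big(1-\E[w\mid X']\big)+\int g(y)\,\psi(X',y)L(X',y)\,\mathrm d\gamma(y).
\]
Here $\E[w\mid X']=\int(1-q(y))\psi(X',y)L(X',y)\,\mathrm d\gamma(y)$ lies in $[0,1]$ and is at least $1-r(X')$. The last term of $v_2$ is at most $T|g|(X')$ in absolute value. Hence $\E v_2^2\le2E+2\|g\|^2$ as well.

Finally, $(\psi L)^2\le nL^2/(n+L)$. This gives $\E[w^2\mid X,Y]\le nq(Y)$ and $\E[w^2\mid X']\le nq(X')$. Therefore
\[
\E v^2\le2\,\E[(1+w^2)(h^2+h'^2)]\le4\|h\|^2+2nE .
\]
Substituting the three bounds in \eqref{eq:hoeff} proves the lemma.
\end{proof}

The second lemma will allow us to discard the users for which $r$ is not small.

\begin{lemma}\label{lem:q}
If $d\to\infty$ and $\E q(W)\to0$, then $\E q(W)^2=o(\E q(W))$.
\end{lemma}

\begin{proof}
Note that $\rho^2d\to\infty$ by \eqref{eq:standing}. We have $q(x)=\E[(1+ne^{-\imath})^{-1}\mid X=x]$. This depends only on $v=|x|^2$, and we write it as $q[v]$. By \eqref{eq:info}, the conditional mean and variance of $\imath$ are
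\[
\mu(v)=\s I+\rho^2(v-d)/2,\qquad\varsigma(v)^2=\rho^4d/2+\rho^2s^2v .
\]
Since $\P(\imath\ge\log n)\le2\E q(W)\to0$, the asymptotic normality of $\imath$ gives $z\triangleq(\log n-\s I)/(\rho\sqrt d)\to\infty$. Put $A\triangleq\min\{z,\sqrt d\}$. For $v\le d+A\sqrt d$ we have $\log n-\mu(v)\ge z\rho\sqrt d/2$ and $\varsigma(v)^2\le2\rho^2d$. By Chebyshev's inequality, $q[v]\to0$ uniformly in this range. Fix $\eta\in(0,1)$ and let $\calB\triangleq\{v:q[v]\ge\eta\}$. Then $\calB\subset(d+A\sqrt d,\infty)$ for large $n$.

Given $X$, the variable $\imath-\mu(v)$ is a linear combination of $\bar X^TZ$ and $(|Z|^2-d)/\sqrt{2d}$. These two converge jointly to independent standard normals. For $v\ge d$ we also have $\varsigma(v)^2\ge\rho^2d/2\to\infty$. Hence, uniformly over $v\ge d$,
\[
q[v]=\Phi\left(\frac{\mu(v)-\log n}{\varsigma(v)}\right)+o(1).
\]
For $v\in\calB$, replacing $v$ by $v-\sqrt d$ lowers $\mu$ by at most $\varsigma(v)$, and changes $\varsigma$ by a factor $1+o(1)$. So there is a constant $\eta'>0$ with $q[v-\sqrt d]\ge\eta'$ for all $v\in\calB$ and all large $n$.

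The $\chi^2_d$ density $p_d$ satisfies $-(\log p_d)'(v)\ge\frac12(1-d/v)\ge(A-1)/(4\sqrt d)$ for $v\ge d+(A-1)\sqrt d$. It follows that
\[
\P(|W|^2\in\calB)\le e^{-(A-1)/4}\,\P(|W|^2\in\calB-\sqrt d)\le e^{-(A-1)/4}\,\E q(W)/\eta' .
\]
Thus $\E q(W)^2\le(\eta+o(1))\E q(W)$, and $\eta$ is arbitrary.
\end{proof}

The third lemma replaces the bound $\|Th\|\le\rho\|h\|$ when $\rho$ is not small.

\begin{lemma}\label{lem:smooth}
For $\alpha\in[1,2]$ and $y\in\R^d$, we have $\|TL(\cdot,y)^{\alpha/2}\|^2\le(1+\rho^4/4)^{-d/2}M_\alpha(y)$.
\end{lemma}

\begin{proof}
The function $L(\cdot,y)^{\alpha/2}$ is proportional to $f(x)=\exp(-\beta|x|^2/2+v^Tx)$, with $\beta=\alpha\lambda/2$ and some $v\in\R^d$. If $X,X'\sim\gamma$ are jointly Gaussian with correlation $c$ in each coordinate, then
\[
\E f(X)f(X')=\big(1+2\beta+\beta^2(1-c^2)\big)^{-d/2}\exp\left(\frac{(1+c)|v|^2}{1+\beta(1+c)}\right).
\]
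This equals $\|Tf\|^2$ for $c=\rho^2$, and $\|f\|^2$ for $c=1$. The exponential factor increases with $c$. Since $\beta\ge\lambda/2$, we have $\beta^2(1-\rho^4)/(1+2\beta)\ge\rho^4/4$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix $\delta\in(0,1)$. By \eqref{eq:growth}, $\sum_{m\le\delta n}\bar\tau_m\le4\sqrt{2\delta}\,\Delta$. It thus suffices to prove that $\bar\tau_m\le(1+o(1))\tau_n$, uniformly over $m\ge\delta n$. By passing to a subsequence, we may assume that $\tau_n$ and $\rho$ converge.

\paragraph{The case where $\tau_n$ has a positive limit:} By \eqref{eq:spectrum},
\[
\bar\tau_m-\tau_n\le\tau_m-\tau_n\le\P\big(\log(\delta n)-u<\imath\le\log n+u\big)+2e^{-u/2}.
\]
For fixed $u$ the probability vanishes, because $\imath$ is asymptotically normal with diverging variance. Letting $u\to\infty$ proves the claim.

\paragraph{The case where $\tau_n\to0$:} By \eqref{eq:ft}, it suffices to show that, uniformly in $t$,
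\begin{equation}\label{eq:goal}
\E\Big|\sum_{i=1}^nu_iL(X_i,W)\Big|=o(\Delta).
\end{equation}
Since $b\le n$, we have $q(y)\le\E_X[L\min\{L/b,1\}]=b(y)/n$. By \eqref{eq:13}, $\E q(W)\le13\tau_n$. Fix $\eta\in(0,1)$ and let $\Omega\triangleq\{x:r(x)\le\eta\}$. Lemma~\ref{lem:q} gives $\gamma(\Omega^c)\le4\|q\|^2/\eta^2=o(\tau_n)$. We split $L$ into three parts:
\[
L(x,y)=L\,\Ind\{x\notin\Omega\}+L\,\Ind\{x\in\Omega,\,L>b(y)\}+L\,\Ind\{x\in\Omega,\,L\le b(y)\}.
\]
Since $|u_i|\le1$, the first part contributes at most $n\gamma(\Omega^c)=o(\Delta)$ to \eqref{eq:goal}.

Let $g(x)\le1$ be the integral of the second part over $y$. That part contributes at most $n\E[|u_1|g(X_1)]$. By \eqref{eq:bsplit} and \eqref{eq:13}, $n\E g(W)\le13\Delta$. We apply Lemma~\ref{lem:switch} to $h(x,\xi)=\xi\sqrt{g(x)}$. The signs remove the cross terms and make $Th=0$, so
\[
\E[u_1^2g(X_1)]\le(4/n+14\eta)\,\E g(W).
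\]
By the Cauchy--Schwarz inequality, the second part contributes at most $13\Delta\sqrt{4/n+14\eta}$.

Denote the third part by $h_y(x)$, and let $h_y^\circ\triangleq h_y-\int h_y\,\mathrm d\gamma$. Since $\sum_iu_i=0$, we may use $h_y^\circ$ in place of $h_y$. By \eqref{eq:bsplit}, $n\|h_y\|^2\le b(y)^2$. Also $(h_y^\circ)^2\le h_y^2+1$ and $r\le2$, so $n\E[(h_y^\circ)^2r]\le\eta b(y)^2+2n$. Lemma~\ref{lem:switch} gives
\begin{equation}\label{eq:third}
\E\Big|\sum_iu_ih_y(X_i)\Big|\le b(y)\sqrt{4/n+14\eta}+\sqrt{28n}+\sqrt{8n}\,\|Th_y^\circ\| .
\end{equation}
We claim that $\sqrt n\,\E\|Th_W^\circ\|=o(\Delta)$. If $\rho\to0$, this follows from $\sqrt n\|Th_y^\circ\|\le\rho b(y)$ and \eqref{eq:13}. Otherwise $\rho$ has a positive limit, and we let $\alpha$ minimize $K_\alpha$. We have $0\le h_y\le L^{\alpha/2}b_\alpha^{1-\alpha/2}$, so Lemma~\ref{lem:smooth} gives
\[
\sqrt n\,\|Th_y^\circ\|\le\sqrt n\,\|Th_y\|\le(1+\rho^4/4)^{-d/4}\,b_\alpha(y).
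\]
By Proposition~\ref{prop:size}, the mean of the right-hand side is at most $13(1+\rho^4/4)^{-d/4}e^{2\sqrt d}\Delta=o(\Delta)$. This proves the claim.

We now integrate \eqref{eq:third} over $y$ and recall that $\sqrt n=o(\Delta)$. The three parts together contribute at most $(26\sqrt{14\eta}+o(1))\Delta$. Since $\eta$ is arbitrary, \eqref{eq:goal} follows.
\end{proof}

We can now construct the editors.

\begin{proof}[Proof of Theorem~\ref{th:rep}]
We use Marton's sequential coupling \cite{Mar86}. Choose one of the filtrations $(\calF_t)$ and $(\calG_t)$, and let $f$ be the corresponding conditional density of $Y_{t+1}$. Using fresh randomness, the editor keeps $Y_{t+1}$ with probability $\min\{1,1/f(Y_{t+1})\}$. Otherwise it substitutes a sample from the density proportional to $(1-f)_+$. Given the past, a replacement has probability $\frac12\int|f-1|\,\mathrm d\gamma$, and the released row has density $\min\{f,1\}+(1-f)_+=1$. So $(\s X,\tilde{\s Y})$ has exactly the null law. It remains to bound the number $V$ of replacements.

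For item 1, use $(\calF_t)$. Then $V$ differs from $\sum_m\frac12\int|S_R/m-1|\,\mathrm d\gamma$ by a martingale with variance at most $n$. The $m$th term of the sum has mean $\tau_m$. It is a function of $m$ independent rows with differences bounded by $1/m$, so its standard deviation is at most $m^{-1/2}$. By \eqref{eq:growth}, $V\le4\sqrt2\,\Delta+O_\P(\sqrt n)$. Thus $\P(V\le6\Delta)\to1$.

For item 2, use $(\calG_t)$. Proposition~\ref{prop:main} gives $\E V\le(1+o(1))\Delta$. The proof of Theorem~\ref{th:cover} gives a matching bound from below:
\[
V\ge\Lambda(\s X,\s Y)-\Lambda(\s X,\tilde{\s Y})\ge\Delta-O_\P(\sqrt n).
\]
As $V\ge0$, it follows that $\E(1-V/\Delta)_+\to0$, and hence that $\E(V/\Delta-1)_+\to0$. Thus $V/\Delta\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:delins}]
Under \eqref{eq:H} we have $\lambda\to0$. By \eqref{eq:M}, for every fixed $\alpha\ge1$,
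\begin{equation}\label{eq:Mn}
M_\alpha(y)=n^{\alpha(\alpha-1)a/2+o(1)}\ \text{ uniformly over typical }y,\qquad\E M_\alpha(W)=n^{\alpha(\alpha-1)a/2+o(1)}.
\end{equation}
Let $\theta\triangleq n^{\kappa(a)+\eps/2}$ for item 1, and $\theta\triangleq n^{\kappa_{\s{ins}}(a)+\eps/2}$ for item 3. Put $B\triangleq\theta\log^2n$. Write $L=L^\flat+L^\sharp$, where $L^\sharp\triangleq L\Ind\{L>\theta\}$, and split $S_m=S_m^\flat+S_m^\sharp$ accordingly. Let $p(y)\triangleq\E_XL^\sharp$.

Take $\alpha$ to be the minimizer in \eqref{eq:kappa}. For typical $y$ and large $n$, \eqref{eq:Mn} gives $nM_\alpha(y)\le\theta^\alpha$. Hence $n\E_X(L^\flat)^2\le\theta^2$ and $np(y)\le\theta$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\exp\left(\pm\frac{S_m^\flat(y)-m+mp(y)}\theta\right)\le e .
\]
Atypical vectors have measure $n^{-\omega(1)}$, and $S_m^\flat\le n\theta$. Therefore, uniformly over $m\le n$,
\begin{equation}\label{eq:bulk}
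\P\big(S_m(W)<m-B\big)=n^{-\omega(1)},\qquad\E\big(S_m^\flat(W)-m-B\big)_+^2=n^{-\omega(1)}.
\end{equation}

\paragraph{Deletion:} We use rejection sampling. Fix levels $c_m\in[0,m]$. When $m$ rows remain, the editor accepts the next row $Y$ with probability $\min\{1,c_m/S_R(Y)\}$. It releases the first $N$ accepted rows. Given the past, the accepted row has sub-probability density $\min\{S_R,c_m\}/m$.

Compare this with an ideal process that, independently of everything else, produces a row with law $\gamma$ with probability $c_m/m$, and nothing otherwise. The two laws of a step are within total variation distance $\gamma(S_R<c_m)$. Coupling step by step, the processes agree except with probability $\sum_m\P(S_m(W)<c_m)$. It thus suffices to check that this sum vanishes, and that the ideal process produces at least $N$ rows with high probability.

For item 1, take $c_m=(m-B)_+$. The sum vanishes by \eqref{eq:bulk}. The ideal process loses at most $B(1+\log n)=o(k)$ rows on average.

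For item 2, take $c_m=c\triangleq n^{\sqrt{2a}-a/2-\eps/2}$ for $m\ge n/2$, and $c_m=0$ otherwise. The number of ideal rows is a sum of independent Bernoulli variables with total mean at least $c/2=\omega(N)$. Choose $\zeta\in(0,\sqrt2)$ with $\zeta\sqrt a>\sqrt{2a}-\eps/2$. If $x$ and $y$ are typical and $x^T\bar y\ge\zeta\sqrt{\log n}$, then \eqref{eq:L} gives
\[
\log L(x,y)\ge(\zeta\sqrt a-a/2-o(1))\log n\ge\log c .
\]
So for typical $y$ and $m\ge n/2$,
\[
\P(S_m(y)<c)\le\big(1-n^{-\zeta^2/2+o(1)}\big)^{n/2}=n^{-\omega(1)},
\]
as required.

\paragraph{Insertion:} Suppose that $m\ge1$ true rows remain, and let $e_R\triangleq\int(S_R-m-B)_+\,\mathrm d\gamma$. With probability $m/(m+B+e_R)$, the editor outputs the next true row. Otherwise it outputs a dummy row with density $(m+B-S_R)_+/(B+e_R)$. Once no true rows remain, it outputs independent rows with law $\gamma$. The first $N$ outputs are released.

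The expected number of dummy rows before the last true row is $\sum_m(B+\E e_R)/m$. By \eqref{eq:bulk}, $\E e_R\le1+m\E p(W)$. So this number is at most $(B+1)(1+\log n)+\theta+1=o(k)$. With high probability, the release therefore contains all of $\s Y$.

Put $g\triangleq(S_R-m-B)_+/(m+B)$ and $g_0\triangleq\int g\,\mathrm d\gamma$. Given $\s X$ and the whole past, the next output has density
\[
\frac{\max\{S_R,m+B\}}{m+B+e_R}=\frac{1+g}{1+g_0}.
\]
Since $\int\log(1+g)\,\mathrm d\gamma\le\log(1+g_0)$, its Kullback--Leibler divergence from $\gamma$ is at most $(1+g_0)^{-1}\int g\log(1+g)\,\mathrm d\gamma$. Given $\s X$ and $R$, the expected number of steps spent with this set $R$ is $(m+B)(1+g_0)/m$. The chain rule and convexity now bound the divergence $D$ of $(\s X,\tilde{\s Y})$ from the null law:
\[
D\le\sum_{m=1}^n\frac1m\,\E F_m\big((S_m(W)-m-B)_+\big),\qquad F_m(x)\triangleq x\log\Big(1+\frac x{m+B}\Big).
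\]
The function $F_m$ is increasing and convex, with $F_m(x)\le x^2$ and $F_m(2x)\le4F_m(x)$. Hence $F_m(x+x')\le2F_m(x)+2F_m(x')$. We apply this to $(S_m-m-B)_+\le(S_m^\flat-m-B)_++S_m^\sharp$. The first term is negligible by \eqref{eq:bulk}. For the second, write $L^\sharp=L^\sharp(X_1,W)$. Exchangeability and the inequality $\log(1+x+x')\le\log(1+x)+x'$ give
\[
\frac1m\E F_m(S_m^\sharp(W))=\E\Big[L^\sharp\log\Big(1+\frac{S_m^\sharp(W)}{m+B}\Big)\Big]\le\E\Big[L^\sharp\log\Big(1+\frac{L^\sharp}m\Big)\Big]+\E p(W)^2 .
\]
Summing over $m$,
\begin{equation}\label{eq:KL}
D\le o(1)+2\min\Big\{(1+\log n)\E(L^\sharp)^2,\ n\E[L^\sharp\log(1+L^\sharp)]\Big\}+2n\E p(W)^2 .
\end{equation}
Since $p\le1$, atypical vectors contribute $o(1)$ to the last term. Recall that $\theta\ge n^{\nu(a)+\eps/2}$ and $\theta\ge\sqrt n$. Below, $c'>0$ is a constant depending on $a$ and $\eps$.

Suppose first that $\nu(a)=(\frac32+\sqrt2)a$. We have $(L^\sharp)^2\le\theta^{-\sqrt2}L^{2+\sqrt2}$ and $(2+\sqrt2)(1+\sqrt2)a/2=\sqrt2\,\nu(a)$. By \eqref{eq:Mn}, $\E(L^\sharp)^2\le n^{-c'}$, and $p(y)\le\E_X(L^\sharp)^2/\theta\le n^{-1/2-c'}$ for typical $y$. So \eqref{eq:KL} vanishes.

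Suppose next that $\nu(a)=\sqrt{2a}+a/2$, and put $\beta\triangleq\sqrt{2/a}$. We have $L^\sharp\le\theta^{-\beta}L^{1+\beta}$ and $\beta(1+\beta)a/2=\beta\nu(a)-1$. By \eqref{eq:Mn}, $p(y)\le n^{-1-c'}$ for typical $y$. The function $x^{-\beta}\log(1+x)$ is decreasing for large $x$, so also $\E[L^\sharp\log(1+L^\sharp)]\le n^{-1-c'}\log(1+\theta)$. Again \eqref{eq:KL} vanishes.

In both cases, Pinsker's inequality completes the proof.
\end{proof}

\section{Conclusions}

We determined how many rows must be edited to hide the correlation between two shuffled Gaussian databases. The number of users does not affect whether the correlation can be detected, but it governs how hard the correlation is to hide. When $d\to\infty$, the threshold for replacement is asymptotically $n$ times the soft-covering error. In the regime \eqref{eq:H}, deletion and insertion have the explicit exponents of Table~\ref{tab}.

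Several questions remain open. For fixed $d$, we locate the replacement threshold only between $\Delta$ and $6\Delta$. For deletion and insertion, we obtain exponents rather than constants, and only for $d=\omega(\log n)$. Finally, our editors see $\s X$ and alter only $\s Y$. We do not know the thresholds for an editor that cannot see $\s X$, or for one that may alter both databases.

\end{document}
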